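# Online List Access with Soft Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online list access with precedence constraints, some pairs of nodes may never be transposed. We ask what happens if these pairs can be transposed at a price. Constant competitive ratios are known when all prices are 1 and when all prices are infinite. We show that the cases in between can be far harder. With four polynomially bounded prices, the optimal deterministic ratio for $n$ nodes is $\Theta(n)$ in the worst case, so never rearranging the list is asymptotically optimal. For randomized algorithms we prove a lower bound of $\Omega(n^{1-\varepsilon})$ for every fixed $\varepsilon>0$. Even if all constraints have the same finite price $D\ge n^4$, we obtain lower bounds of $\Omega(n^{1/5})$ for deterministic and $\Omega(n^{1/5-\varepsilon})$ for randomized algorithms. The proofs use access requests to test whether a word stored in the list nearly satisfies a Boolean formula.

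## 1 Introduction

In the list access problem of Sleator and Tarjan [17], an online algorithm maintains a linked list. It pays the position of each requested node, and it may reorder the list to make later requests cheaper. Motivated by packet classification, Pacut et al. [13] added *precedence constraints*, which fix the relative order of certain pairs of nodes. Their algorithm Move-Recursively-Forward is 4-competitive for every set of constraints.

A precedence constraint is a pair of nodes whose transposition is infinitely expensive. This paper asks whether the problem remains constant-competitive when the transposition is merely expensive. We call such constraints *soft*.

A positive answer looks plausible. A node blocked by a dependency can either push that dependency forward, as in [13], or pay to overtake it. This resembles a rent-or-buy decision, and such decisions usually cost a constant factor. We show that the answer is negative: the decisions for different constraints interact strongly enough to encode Boolean formulas.

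### 1.1 Preliminaries and Competitive Ratio

An online algorithm ALG is *$\alpha$-competitive* on an instance if

$$E[\mathrm{ALG}(\sigma)]\le\alpha\cdot\mathrm{OPT}(\sigma)+\beta$$

for every request sequence $\sigma$. Here OPT is the optimal offline cost, and $\beta$ may depend on the instance but not on $\sigma$. Randomized algorithms face an oblivious adversary. We place no limit on time or memory.

### 1.2 Model

**The list and the requests.** The list has $n$ nodes. A request to the node at position $i$ costs $i$.

**The soft constraints.** An instance consists of a directed acyclic graph $G$ on the nodes, an initial list that obeys $G$, and a *price* of at least 1 for each edge. The edges are called *constraints*. The algorithm knows the instance in advance.

**Node rearrangement.** After each request, the algorithm may transpose neighboring nodes any number of times. Transposing the endpoints of a constraint costs its price. Any other transposition costs 1.

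Unit prices give the classic paid exchange model, and infinite prices give the model of [13]. One could charge the price only for breaking a constraint, and charge 1 for restoring it. The two events alternate, so this changes all costs by a factor of at most 2.

Our lower bounds hold for every initial list. We therefore describe $G$ as an undirected graph, to be directed according to that list.

### 1.3 Our Contributions

**Theorem 1.1 (mixed prices).** *For all sufficiently large $n$, there is an $n$-node instance on which every deterministic algorithm has competitive ratio $\Omega(n)$. Its constraints have at most four distinct prices, all integers of size at most $n^8$. For every fixed $\varepsilon>0$, there are also such instances on which every randomized algorithm has ratio $\Omega(n^{1-\varepsilon})$.*

An algorithm that never moves is $n$-competitive. Hence the first bound is tight, and the exponent in the second cannot be raised above 1.

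**Theorem 1.2 (uniform price).** *For all sufficiently large $n$, there is an $n$-node graph $G$ with the following property. If all its constraints have the same finite price $D\ge n^4$, then every deterministic algorithm has competitive ratio $\Omega(n^{1/5})$. For every fixed $\varepsilon>0$, there are also such graphs on which every randomized algorithm has ratio $\Omega(n^{1/5-\varepsilon})$.*

On these graphs, the optimal ratio is at most 4 at $D=1$ and at $D=\infty$, but it is polynomial in $n$ for every large finite $D$. We do not know whether the exponent $1/5$ is optimal.

Finally, we observe that unbounded degrees are necessary. With finite prices and a graph of bounded degree, a constant ratio is achievable (Proposition 5.1).

### 1.4 Novelty and Related Work

The closest work is [13] and its continuation by Addanki et al. [1]. The latter gives improved randomized algorithms and lets all feasible transpositions cost a common amount $d\ge1$. Without constraints, this uniform model admits constant ratios for every $d$ [2, 16]. For $d=1$, Basiak et al. [4] achieve the deterministic ratio 3.3904.

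Weights attached to individual list items were studied by d'Amore, Marchetti-Spaccamela and Nanni [7]. Our rearrangement cost is a Kendall distance with weights on pairs, which is known from the literature on rankings [9, 14]. We know of no competitive analysis of list access under arbitrary pair weights.

A lower bound of $\Omega(n/\log n)$ is known when a whole prefix can be reordered at linear cost [11, 12]. It relies on the offline algorithm exploiting this bulk discount. Our model has no discount, since each transposition is charged separately and costs at least 1.

Our main new ingredient is the simulation of formulas by access requests (Section 2). We combine it with classic tools. Our adversaries follow the standard ones for uniform metrical task systems [5]. The deterministic bound uses superconcentrators [15, 18]. The randomized bound decodes a tensor code one axis at a time, an idea from probabilistic proof checking and local decoding [3, 8].

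### 1.5 A Practical Motivation

In a packet classifier, a constraint arises when two rules overlap and prescribe different actions [13]. Such rules can still trade places if the one moving forward is rewritten to exclude the overlap. A price is a simple abstraction of this extra work. Our instances are not meant to resemble real rule sets. They show that a guarantee in this model needs assumptions on the graph or on the prices.

## 2 Simulating Formulas in a List

**Systems and formulas.** An *$(m,q)$-system* consists of at most $m$ Boolean variables and at most $m$ *scopes*. A scope is a nonempty set of at most $q$ variables, and each variable lies in at most $q$ scopes. The variables are split into *main* variables $X$ and *auxiliary* variables $Y$.

A *formula* $\varphi$ is a set of *clauses*. A clause is a scope together with a forbidden pattern of values on it. An assignment *violates* a scope if it shows a forbidden pattern there. For a *word* $x\in\{0,1\}^X$, let $\mathrm{viol}_\varphi(x)$ be the minimum number of scopes violated by $(x,y)$, over all $y\in\{0,1\}^Y$.

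**Parameters.** In this section, hidden constants depend only on $q$. Let $\rho$ be a sufficiently large multiple of 4, and let $K$ be a sufficiently large constant. We treat two variants together.

| variant | $m$ | nodes $n$ | group size $W$ | burst length $R$ | base price $D$ |
|---|---|---|---|---|---|
| mixed | $\rho$ | any $n\ge K\rho$ | $1$ | $n^2$ | $\rho^2R$ |
| uniform | $\rho^2$ | any $n\ge K\rho^5$ | $\rho^3$ | $\lfloor D/\rho^9\rfloor$ | any finite $D\ge n^4$ |

In both variants $D\ge R\ge n^2$. We set

$$P=\rho^3WD,\qquad p=P/m,\qquad H=\rho^2P.$$

**Theorem 2.1.** *For every $(m,q)$-system and either variant, there is an $n$-node instance, a map assigning a word to each list, and a request sequence $\mathrm{test}(\varphi)$ for each formula $\varphi$, with the following properties.*

1. *An algorithm that begins $\mathrm{test}(\varphi)$ with word $x$ pays $\Omega(\eta^2H)$ during the test, where $\eta=\mathrm{viol}_\varphi(x)/m$.*
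2. *Suppose that the input is divided into rounds of $T$ tests, and that each round has a word $x$ with $\mathrm{viol}_\varphi(x)=0$ for all its formulas $\varphi$. Then the input can be served offline at cost $O(H+TH/\rho)$ per round.*

*In the mixed variant, all prices belong to $\{D,\rho^2D,\rho^3D,\rho^4D\}$. In the uniform variant, all prices equal $D$, and the graph does not depend on $D$.*

### 2.1 Analysis Overview

A variable is stored as the relative order of two groups of nodes. To forbid a pattern, we demand several further order relations, called *pins*, which form a directed cycle together with the pattern. A list showing the pattern must therefore disobey a pin.

Requests only pull nodes forward, while a pin also requires some nodes to stay behind. To achieve this, we tie those nodes to a large set of *ballast* nodes and request the ballast.

Each demand is repeated until ignoring it costs as much as changing the order that caused the problem. In this way, access costs enforce pins, pins enforce clauses, and clauses enforce the formula.

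**Ancestors and bursts.** In a given list, $u$ is an *ancestor* of $v$ if $G$ contains a path from $u$ to $v$ on which each node is in front of the next. Every node is its own ancestor. A *burst* for $v$ consists of $R$ consecutive requests to $v$.

**Observation 2.2.**

1. *A list can be turned into another by transposing exactly the pairs that they order differently, each once.*
2. *As long as no constraint is transposed, ancestors do not change, and a burst for a node with $a$ ancestors costs at least $aR$.*
3. *Such a burst can be served at cost at most $(a+1)R$, returning to the same list.*

Bubble sort gives the first claim, and the second is immediate. For the third, move the ancestors to the front in their current order, serve the burst, and move them back. This takes at most $n^2\le R$ transpositions, none of them of a constraint.

### 2.2 The Instance

**Groups and types.** Each variable $v$ has two *groups* $v^0,v^1$ of $W$ nodes each. Two variables are *neighbors* if they share a scope. Color the variables with $O(1)$ colors so that neighbors get different colors. The *type* of $v^b$, and of its nodes, is the pair consisting of the color of $v$ and the bit $b$.

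**Bonds.** A *bond of strength $t$* between two groups is a set of constraints between them with two properties:

- Its total price is at most $2t$.
- Between any two subsets of at least $W/32$ nodes, one from each group, its total price is at least $t/2048$.

We join each group of a variable to each group of each of its neighbors by a bond of strength $p$. We join $v^0$ to $v^1$ by a bond of strength $\rho p$ if $v\in Y$, and of strength $\rho^2p$ if $v\in X$.

In the mixed variant, $p=\rho^2D$, and a bond is a single constraint of price $t$.

In the uniform variant, $t=wWD$ for some $w\in\{\rho,\rho^2,\rho^3\}$. Make each of the $W^2$ pairs a constraint of price $D$, independently with probability $w/W$. By Markov's inequality, the first property holds with probability at least $1/2$. By the Chernoff bound, the second fails with probability at most $4^We^{-wW/8192}$, which is less than $1/2$ for large $\rho$. Hence the bond exists.

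**Ballast.** Each type $\tau$ has a *ballast* $M_\tau$ of $\rho W$ further nodes. It is attached to the groups by constraints of price $D$, called *ties*.

- In the mixed variant, every node of type $\tau$ is tied to every node of $M_\tau$. There are no constraints inside $M_\tau$.
- In the uniform variant, $M_\tau$ is a clique of constraints of price $D$. Each of the at most $mW=\rho^2W$ nodes of type $\tau$ is tied to one node of $M_\tau$, called its *hub*. Each hub serves at most $\rho$ nodes.

In both variants there are at most $2\rho^2W$ ties. We have used $O(mW)$ nodes, and we add isolated nodes to reach $n$.

**Comparing groups.** An algorithm may interleave the groups, so we need a robust notion of their order. For $\gamma\in\{\frac12,\frac14,\frac18,\frac1{16}\}$, write $U\prec_\gamma U'$ if some $\lceil\gamma W\rceil$ nodes of $U$ are all in front of some $\lceil\gamma W\rceil$ nodes of $U'$.

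**Lemma 2.3.** *The following hold for distinct groups.*

1. *We have $U\prec_{1/2}U'$ or $U'\prec_{1/2}U$.*
2. *If $A_i\prec_\gamma B_i$ for $i=1,\dots,k$, then $A_{i+1}\prec_\gamma B_i$ for some $i$, with indices taken modulo $k$.*
3. *Let $U,U'$ be joined by a bond of strength $t$, and let $\gamma\ge\frac18$. If $U\prec_\gamma U'$ holds at one moment and $U\prec_{\gamma/2}U'$ fails at a later one, then $\Omega(t)$ is paid on this bond in between.*

*Proof.* For (2), let $a_i$ be the position of the $\lceil\gamma W\rceil$-th node of $A_i$, and let $b_i$ be the position of the $\lceil\gamma W\rceil$-th last node of $B_i$. Then $A_j\prec_\gamma B_i$ is equivalent to $a_j<b_i$. If $i$ maximizes $b_i$, then $a_{i+1}<b_{i+1}\le b_i$.

Claims (1) and (3) are clear for $W=1$. Otherwise $W$ is divisible by 64. For any two disjoint sets of the same even size, half of one set is in front of half of the other. To see this, scan the list until half of either set has appeared. This proves (1).

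For (3), take the two sets of size $\gamma W$ witnessing $U\prec_\gamma U'$, and apply the same fact to them at the later moment. Since $U\prec_{\gamma/2}U'$ fails, the half in front comes from $U'$. All pairs between the two halves have therefore been transposed. Both halves have at least $W/32$ nodes, so this costs at least $t/2048$. ∎

The *value* of a variable $v$ in a list is a bit $b$ with $v^b\prec_{1/2}v^{1-b}$. If both bits qualify, we take 0. The *word* of the list consists of the values of the main variables.

### 2.3 The Requests

**Batches.** A *batch* is a set of clauses in which no two clauses share a variable or contain neighboring variables. Each clause conflicts in this way with $O(1)$ others. Using greedy coloring, we fix a partition of each formula into $O(1)$ batches. A batch has at most $m$ clauses.

**Pins.** Consider a clause forbidding the pattern $z_1,\dots,z_k$ on the variables $v_1,\dots,v_k$. Its groups are $A_i=v_i^{z_i}$ and $B_i=v_i^{1-z_i}$. The clause is *$\gamma$-visible* if $A_i\prec_\gamma B_i$ for all $i$.

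The clause has $k$ *pins*. The $i$-th pin has *source* $B_i$ and *sink* $A_{i+1}$, with indices modulo $k$. It asks for the source to be in front of the sink, and it is *$\gamma$-reversed* if $A_{i+1}\prec_\gamma B_i$. By Lemma 2.3(2), every $\gamma$-visible clause has a $\gamma$-reversed pin.

The source and sink of a pin are joined by a bond of strength at least $p$. The type of a pin is the type of its sink. The $2k$ groups of a clause have distinct types, so pins of one type in one batch belong to different clauses and share no group.

**The sequences.** For a batch $C$, a type $\tau$ and a formula $\varphi$, we define:

- $\mathrm{sweep}(C,\tau)$ consists of one burst for each node of $M_\tau$, and one burst for each node in the sources of the type-$\tau$ pins of $C$.
- $\mathrm{probe}(C,\tau)$ consists of $\rho^3W$ repetitions of $\mathrm{sweep}(C,\tau)$.
- $\mathrm{check}(C)$ consists of $\rho$ passes, each running $\mathrm{probe}(C,\tau)$ for all types $\tau$.
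- $\mathrm{test}(\varphi)$ consists of $\rho$ passes, each running $\mathrm{check}(C)$ for all batches $C$ of $\varphi$.

The cost of a sequence includes the rearrangement after each of its requests.

### 2.4 Bounding the Online Cost

In this subsection we always have $\eta\le1$, and hence $\eta\ge\eta^2$.

**Lemma 2.4.** *Suppose that $s=\eta m$ type-$\tau$ pins of $C$ are $\frac1{16}$-reversed when $\mathrm{sweep}(C,\tau)$ begins. Then the sweep costs $\Omega(\eta^2D)$.*

*Proof.* Transposing a constraint costs at least $D$, so assume that none is transposed. The cost is then at least $R\Sigma$, where $\Sigma$ is the sum of the numbers of ancestors of the requested nodes.

*Mixed variant.* Take one of the $s$ pins and a node $u\in M_\tau$. If $u$ is in front of the sink, it is an ancestor of the source. Otherwise the sink is an ancestor of $u$. Different choices give different ancestor pairs, so $\Sigma\ge s\rho$ and $R\Sigma\ge\eta D$.

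*Uniform variant.* Let $\ell=sW/(128\rho)$. Call a node in one of the $s$ sinks *loose* if it is in front of its hub. Call it *shallow* if its hub has rank at most $\ell$ in the list order of $M_\tau$. At most $\rho\ell=sW/128$ nodes are shallow.

Suppose first that the number $\lambda$ of loose nodes is at least $sW/128$. Number them in the order of their hubs. Since $M_\tau$ is a clique, the first $j$ of them are ancestors of the hub of the $j$-th. We sum over $j$, counting each hub at most $\rho$ times, and obtain

$$\Sigma\ge\frac{\lambda^2}{2\rho}=\Omega\!\left(\frac{s^2W^2}{\rho}\right).$$

Otherwise fewer than $sW/64$ nodes are loose or shallow. Then at least $s/2$ of the pins have at most $W/32$ such nodes. For each of these pins, choose a set $Z'$ in the sink that lies in front of a set $Z$ in the source, with $|Z|=|Z'|=W/16$.

At least $W/32$ nodes of $Z'$ are neither loose nor shallow, and each of them has more than $\ell$ ancestors. By the second property of a bond, fewer than $W/32$ nodes of $Z$ have no constraint to any of them. Hence at least $W/32$ nodes of $Z$ have more than $\ell$ ancestors, and

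$$\Sigma\ge\frac s2\cdot\frac W{32}\cdot\ell=\Omega\!\left(\frac{s^2W^2}{\rho}\right).$$

In both cases, $s=\eta\rho^2$ and $W=\rho^3$ give $R\Sigma=\Omega(\eta^2\rho^9R)=\Omega(\eta^2D)$. ∎

**Lemma 2.5.** *Consider a time interval in the execution of any algorithm.*

1. *If $\eta m$ type-$\tau$ pins of $C$ are $\frac18$-reversed at its start, and it contains a whole $\mathrm{probe}(C,\tau)$, then it costs $\Omega(\eta^2P)$.*
2. *If $\eta m$ clauses of $C$ are $\frac14$-visible at its start, and it contains a whole $\mathrm{check}(C)$, then it costs $\Omega(\eta^2\rho P)$.*

*Proof.* (1) Suppose that at least half of these pins fail to be $\frac1{16}$-reversed, each at some moment of the interval. Their bonds are distinct, so Lemma 2.3(3) gives a cost of $\Omega(\eta mp)=\Omega(\eta P)$.

Otherwise, at least $\eta m/2$ of them remain $\frac1{16}$-reversed throughout. By Lemma 2.4, each of the $\rho^3W$ sweeps costs $\Omega(\eta^2D)$, for a total of $\Omega(\eta^2P)$.

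(2) Suppose that at least half of these clauses fail to be $\frac18$-visible, each at some moment of the interval. By Lemma 2.3(3), each of them costs $\Omega(\rho p)$ on the bond between the two groups of one of its variables. The scopes are disjoint, so the total is $\Omega(\eta\rho P)$.

Otherwise, at least $\eta m/2$ clauses remain $\frac18$-visible throughout. At the start of each pass, each of them has a $\frac18$-reversed pin, and $\Omega(\eta m)$ of these pins share a type. By (1), each of the $\rho$ passes costs $\Omega(\eta^2P)$. ∎

*Proof of Theorem 2.1(1).* Call $v\in X$ *moved* if the relation $v^{x_v}\prec_{1/4}v^{1-x_v}$ fails at some moment of the test. If at least $\eta m/(2q)$ variables are moved, then Lemma 2.3(3) gives a cost of $\Omega(\eta m\rho^2p)=\Omega(\eta H)$.

Otherwise, consider the start of any pass of the test, and let $y$ consist of the current values of the auxiliary variables. The assignment $(x,y)$ violates at least $\eta m$ scopes, and at most $\eta m/2$ of them contain a moved variable. Each of the others carries a $\frac14$-visible clause, and $\Omega(\eta m)$ of these clauses lie in one batch. By Lemma 2.5(2), each of the $\rho$ passes costs $\Omega(\eta^2\rho P)$, for a total of $\Omega(\eta^2H)$. ∎

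### 2.5 Bounding the Offline Cost

*Proof of Theorem 2.1(2).* We allow a rearrangement before the very first request. Postponing it until after that request adds at most $n\le H$ to the cost. Each ballast keeps its initial internal order forever.

Consider a round with word $x$ and one of its formulas $\varphi$. Fix $y$ such that $(x,y)$ violates no scope. For $\mathrm{probe}(C,\tau)$ we use a *base list* in which every group is contiguous. From the front, it contains:

1. the ballast $M_\tau$;
2. the groups of the clauses of $C$, clause by clause;
3. the remaining groups;
4. all remaining nodes.

We require $v^b$ to be in front of $v^{1-b}$ whenever $(x,y)$ assigns $b$ to $v$. We also require the source of every pin of $C$ to be in front of its sink.

These requirements are consistent. For a clause with $k\ge2$ variables, they orient the edges of the cycle $A_1,B_1,A_2,B_2,\dots,A_k,B_k$. All pins point forward along the cycle. Since $(x,y)$ avoids the forbidden pattern, some edge $A_iB_i$ points backward, so the orientation is acyclic. For $k=1$, both requirements place $B_1$ in front of $A_1$. We use the same order of the groups for all $\tau$.

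**Cost of a sweep.** Take a pin of type $\tau$, and consider its source together with the groups of its clause that precede the source. None of these groups is tied to $M_\tau$, because the only group of type $\tau$ in the clause is the sink, which comes later. None has a bond to another clause of $C$. Thus all ancestors of a source node lie in these groups, and there are at most $2qW$ of them.

A node of $M_\tau$ has one ancestor in the mixed variant and at most $\rho W$ ancestors in the uniform variant. There are at most $mW$ source nodes. By Observation 2.2(3), a sweep therefore costs $O(\rho R)$ in the mixed variant and $O(\rho^2W^2R)$ in the uniform variant. Both amounts are $O(D/\rho)$.

**Cost of changing the base list.** The unconstrained pairs and the ties have total price at most $n^2+2\rho^2WD=O(P/\rho)$. There are $O(m)$ bonds of each strength. By Observation 2.2(1), we obtain the following bounds.

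| transition | pairs that may be transposed | cost |
|---|---|---|
| next probe of the same check | unconstrained pairs and ties | $O(P/\rho)$ |
| next check of the same test | also bonds of strength $p$ | $O(P)$ |
| next test of the same round | also bonds of strength $\rho p$ | $O(\rho P)$ |
| start of a round | also bonds of strength $\rho^2p$ | $O(\rho^2P)$ |

**Total.** A probe costs $\rho^3W\cdot O(D/\rho)=O(P/\rho)$. A check has $O(\rho)$ probes, so it costs $O(P)$, including the transitions between them. Likewise, a test costs $O(\rho P)=O(H/\rho)$. A round therefore costs $O(H+TH/\rho)$. ∎

In the next two sections, $\rho$ is the largest multiple of 4 permitted by $n$. Thus $\rho=\Theta(n)$ in the mixed variant and $\rho=\Theta(n^{1/5})$ in the uniform variant. The largest price in the mixed variant is $\rho^6n^2\le n^8$.

## 3 Deterministic Lower Bound

In this section we construct, for each word $z$, a formula that strongly rejects $z$ and accepts all words far from $z$. The adversary always rejects the algorithm's current word.

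**The system.** For every $N$, there is a directed acyclic graph with $N$ inputs, $N$ outputs and $O(N)$ edges in which any set of inputs can be joined to any equally large set of outputs by vertex-disjoint paths [15, 18]. By replacing the edges entering and leaving each vertex with binary trees, we may assume that all in-degrees and out-degrees are at most 2. We discard isolated vertices.

We introduce a main variable $x_u$ for each input $u$ and an auxiliary variable for each edge. Each vertex $u$ has a scope consisting of its incident edges, together with $x_u$ if $u$ is an input. For a suitable power of two $N=\Theta(m)$, this is an $(m,5)$-system.

**The formulas.** Let $\mathrm{out}(u)$ and $\mathrm{in}(u)$ count the edges of value 1 leaving and entering $u$. For a word $z$, the formula $\varphi_z$ forbids at $u$ exactly the patterns with $\mathrm{out}(u)-\mathrm{in}(u)>h(u)$, where

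$$h(u)=\begin{cases}1&\text{if $u$ is an input and }x_u\ne z_u,\\-1&\text{if $u$ is one of the first $N/4$ outputs},\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.1.** *If $x$ and $z$ differ in at least $N/4$ coordinates, then $\mathrm{viol}_{\varphi_z}(x)=0$. Moreover, $\mathrm{viol}_{\varphi_z}(z)\ge N/12$.*

*Proof.* For the first claim, join $N/4$ inputs on which the words differ to the first $N/4$ outputs by disjoint paths. Give value 1 to exactly the edges of these paths.

For the second claim, let $x=z$. For any values of the edges,

$$\sum_u\bigl(\mathrm{out}(u)-\mathrm{in}(u)-h(u)\bigr)=N/4.$$

Each term is at most 3, so at least $N/12$ terms are positive. ∎

**Theorem 3.2.** *In either variant, every deterministic algorithm has competitive ratio $\Omega(\rho)$ on the instance of this system.*

*Proof.* The adversary repeatedly issues $\mathrm{test}(\varphi_z)$, where $z$ is the algorithm's current word. By Lemma 3.1 and Theorem 2.1(1), each test costs $\Omega(H)$.

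Divide the tests into rounds of $N-1$. The Hadamard code consists of $N$ words of length $N$ at pairwise distance $N/2$ [10]. Each $z$ is at distance less than $N/4$ from at most one of them. Hence, in each round, some codeword is at distance at least $N/4$ from all rejected words.

By Lemma 3.1 and Theorem 2.1(2), the offline cost per round is $O(H+NH/\rho)$. This is $O(NH/\rho)$, since $\rho\le m=O(N)$. The online cost per round is $\Omega(NH)$. Letting the number of rounds grow makes the additive constant negligible. ∎

This proves the deterministic claims of Theorems 1.1 and 1.2.

## 4 Randomized Lower Bound

An oblivious adversary cannot see the algorithm's word. Instead, it reveals a random message one bit at a time. For each bit we construct two formulas such that no word comes close to satisfying both.

**The system.** Fix $\varepsilon>0$ and an integer $k\ge2$ such that $g=8k$ satisfies $\log_2g\ge12/\varepsilon$. In this section, hidden constants may depend on $\varepsilon$.

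We have $\sum_{i\le k}\binom{8k}{i}<2^{7k}$. By the Gilbert–Varshamov bound [10], there is a binary linear code $\Gamma$ of length $g$, dimension $k$ and minimum distance at least $k$. After permuting coordinates, every choice of the first $k$ entries extends to a codeword.

Let $r$ be the largest integer with $(r+1)g^r\le m$. The variables form arrays $y_0,\dots,y_r$, each indexed by $[g]^r$. The main variables are those of $x=y_0$. A *$j$-line* is a set of $g$ indices that differ only in coordinate $j$. For each $j\in[r]$ and each $j$-line, there is a scope containing the entries of $y_{j-1}$ and $y_j$ on that line. This is an $(m,2g)$-system.

**The formulas.** Let $i=(i_1,\dots,i_r)\in[k]^r$ and $b\in\{0,1\}$. On each $j$-line, the formula $\varphi_{i,b}$ permits exactly the patterns in which

- the entries of $y_{j-1}$ form a codeword of $\Gamma$;
- all entries of $y_j$ equal the $i_j$-th entry of this codeword; and
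- if $j=r$, this common value is $b$.

**Lemma 4.1.**

1. *For every message $(b_i)_{i\in[k]^r}$, there is a word $x$ with $\mathrm{viol}_{\varphi_{i,b_i}}(x)=0$ for all $i$.*
2. *For every word $x$ and every $i\in[k]^r$, we have $\mathrm{viol}_{\varphi_{i,0}}(x)+\mathrm{viol}_{\varphi_{i,1}}(x)\ge k^r/g$.*

*Proof.* (1) Encode the message with $\Gamma$ along each axis in turn. By linearity, every line of the resulting array $x$ is a codeword. Moreover, $x(i)=b_i$ for $i\in[k]^r$. The assignment

$$y_j(a_1,\dots,a_r)=x(i_1,\dots,i_j,a_{j+1},\dots,a_r)$$

violates no scope of $\varphi_{i,b_i}$.

(2) Take optimal extensions of $x$ for the two formulas. Let $e_j$ count the $j$-lines on which at least one extension violates its own formula. For $j<r$, let $d_j$ be the number of entries of $y_j$ on which the extensions differ, so that $d_0=0$. Set $d_r=g^r$.

Consider a $j$-line not counted by $e_j$. On this line, the two versions of $y_j$ either agree everywhere or differ in all $g$ entries. For $j=r$ they always differ. When they differ, the two versions of $y_{j-1}$ on the line are distinct codewords, and so differ in at least $g/8$ entries. The $j$-lines partition $[g]^r$, and therefore

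$$d_j\le8d_{j-1}+ge_j\qquad\text{for }j=1,\dots,r.$$

It follows that $g^r\le8^rg\sum_je_j$, and hence $\sum_je_j\ge k^r/g$. ∎

**Theorem 4.2.** *In either variant, every randomized algorithm has competitive ratio $\Omega(\rho n^{-\varepsilon})$ against an oblivious adversary on the instance of this system.*

*Proof.* Let $T=k^r$ and $\delta=T/m\le1$. In each round, the adversary draws a fresh uniformly random message. It then issues $\mathrm{test}(\varphi_{i,b_i})$ for all $i\in[k]^r$, in a fixed order. By Lemma 4.1(1) and Theorem 2.1(2), the offline cost per round is $O(H+TH/\rho)=O(mH/\rho)$ for every outcome.

When the test for index $i$ begins, the algorithm's word $x$ is independent of $b_i$. By Lemma 4.1(2), with probability at least $1/2$ we have $\mathrm{viol}_{\varphi_{i,b_i}}(x)/m\ge\delta/(2g)$. By Theorem 2.1(1), the expected online cost per round is $\Omega(T\delta^2H)=\Omega(\delta^3mH)$.

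For any number of rounds, some fixed choice of the messages gives at least the average expected cost. The competitive ratio is therefore $\Omega(\delta^3\rho)$.

It remains to bound $\delta$. The choice of $r$ gives $g^r\le m<(r+2)g^{r+1}$, and so

$$\delta>\frac{8^{-r}}{(r+2)g}\ge\frac{16^{-r}}{2g}\ge\frac{m^{-4/\log_2g}}{2g}.$$

Since $m\le n$ and $\log_2g\ge12/\varepsilon$, we conclude that $\delta^3=\Omega(n^{-\varepsilon})$. ∎

This completes the proofs of Theorems 1.1 and 1.2.

## 5 Handling Bounded Degrees

Our instances contain nodes with many constraints. Without such nodes, an algorithm can pay once for a convenient order and then move whole ancestor sets to the front. Rules that move whole sets are considered in [6], and aggressive moves of dependencies are discussed in [13].

**Proposition 5.1.** *Suppose that all prices are finite and that $G$ has maximum degree $\Delta$. Let $a=(\Delta+1)^\Delta$. Then there is a deterministic $2a(a+1)$-competitive algorithm, whose additive constant depends on $n$ and on the prices.*

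*Proof.* Color $G$ properly with $\Delta+1$ colors. After the first request, sort the list by color. A path witnessing ancestry now has at most $\Delta$ edges, so each node has at most $\sum_{i=0}^{\Delta}\Delta^i\le a$ ancestors.

After this and every later request, move the ancestors of the requested node to the front, keeping their order. These moves transpose no constraint, so the ancestor sets stay fixed. We charge the sorting and the first request to each node to the additive constant.

Consider a repeated request to $v$. Suppose that $k$ distinct nodes, including $v$, have been requested since its previous request. Every node in front of $v$ is an ancestor of one of them, so $v$ has position at most $ak$. The access and the move together cost at most $(a+1)ak$.

The classic algorithm Move-To-Front would find $v$ at position $k$. Its total access cost is at most twice the optimal cost with unit prices [17], and that optimum is at most OPT. ∎

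## 6 Conclusions and Future Directions

Allowing precedence constraints to be broken at a price raises the optimal deterministic ratio from a constant to $\Theta(n)$. Randomization cannot save a polynomial factor, and a single large finite price already forces a polynomial ratio.

Three questions remain. First, we do not know whether the randomized ratio with mixed prices is $\Theta(n)$. Second, for a uniform price, our bounds place the exponent only between $1/5$ and $1$. Third, our transposition costs are far from satisfying the triangle inequality, and we do not know whether costs that satisfy it admit a constant ratio.
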